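# Approximation algorithms for detecting critical nodes without exceeding the budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the critical node problem, in which at most $K$ nodes of an $n$-node graph are deleted so as to maximize the total weight of the disconnected pairs. For arbitrary nonnegative pair weights, we give a polynomial-time algorithm that never deletes more than $K$ nodes and has approximation ratio $(\lambda\log n)^{O(1)}$, where $\lambda$ measures how many components can share the nodes of a separator. This yields a polylogarithmic ratio on every graph class that excludes a fixed topological minor or a fixed induced star, including bounded-degree, planar and unit disk graphs. Some restriction is needed: if the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no ratio $n^{1-\varepsilon}$ is achievable on general graphs. The main tool is a flow procedure, valid in every graph, which finds a separator of at most $K$ nodes between two sufficiently well-linked sets whenever one exists.

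**Keywords:** Critical Node Problem, Approximation Algorithms, Node Separators, Valid Inequalities

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes, let $K$ be a positive integer, and give every pair of distinct nodes a weight $w_{ij}\ge0$. A set $S\subseteq V$ *disconnects* a pair if it meets every path joining the two nodes, ends included. The *critical node problem* (CNP) asks for a set of at most $K$ nodes that disconnects the largest possible weight.

The optimal value measures the damage that an attacker with limited resources can do to a network. It is very sensitive to the budget. On a cycle, one deletion disconnects $n-1$ pairs, while two disconnect about $n^2/4$. A solution that exceeds the budget even slightly may therefore say little about the given instance.

Arulselvan et al. [5] formulate the problem with unit weights and prove it NP-hard. They minimize the number of pairs that stay connected. That form has no finite approximation ratio unless $\mathrm P=\mathrm{NP}$, because its optimum is zero exactly when $G$ has a vertex cover of size $K$.

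Di Summa, Grosso and Locatelli [11], whose work is our starting point, adopt the maximization form. They develop a path formulation, valid inequalities and quadratic relaxations, and their experiments leave large gaps on many graphs with 100 nodes. Their polyhedral analysis sets the budget constraint aside. Andres et al. [4] study a closely related polytope.

Addis et al. [1] solve the unit-weight problem in polynomial time on graphs of bounded treewidth. With general weights it is NP-hard already on trees [10]. Hermelin et al. [17] and Knop et al. [18] study its parameterized complexity.

Dinh et al. [12] give bicriteria algorithms for the variant in which the number of deletions is minimized. For edge deletion, Engelberg et al. [13] give a bicriteria algorithm and show that the budgeted problem is at least as hard to approximate as sparsest cut.

Separators that obey an exact size bound are also needed in the construction of unbreakable decompositions. For node separators, the algorithms of [2, 9] take time exponential in $K$. For edge cuts, Lokshtanov et al. [20] obtain polynomial time at the price of a factor polynomial in $K$ in the balance. Edge methods do not transfer directly to the CNP, since passing from nodes to edges can multiply the budget by the maximum degree.

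We show that the budget can be kept exactly, at a polylogarithmic loss in value, unless many components can share a separator. For $Z\subseteq V$, list the neighborhoods of the components of $G-Z$. A neighborhood with at most $K$ nodes is listed only once, even if several components have it. The *sharing number* $\lambda(G,K)$ is the least $\lambda\ge1$ such that, for every $Z$, the sizes of the listed sets add up to at most $\lambda|Z|$.

**Theorem 1** *There is a polynomial-time algorithm that, given $G$, $K$ and nonnegative pair weights, returns a set of at most $K$ nodes whose value is within a factor $O(\lambda^6\log^{22}n)$ of the optimum, where $\lambda=\lambda(G,K)$.*

**Corollary 2** *Fix $h\ge3$. The CNP with nonnegative pair weights has a polynomial-time $O(\log^{22}n)$-approximation on graphs with no subdivision of $K_h$, and on graphs with no induced $K_{1,h}$. The constant and the running time depend on $h$.*

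The first family covers bounded-degree graphs and all proper minor-closed classes. The second covers dense classes such as line graphs and unit disk graphs. We know of no earlier polynomial-time polylogarithmic guarantee for the CNP that keeps the budget, even for bounded-degree graphs with unit weights. The exponents are not optimized, and we make no claim of practical efficiency.

The central step is the flooding procedure of Section 3. It is related in spirit to flow-based cut improvement [3], flow diffusion [15] and expander trimming [23], but it loses nothing in the size of the separator. The clustering used in Section 4 is a well-linked decomposition in the sense of Chekuri et al. [8].

Section 2 fixes the notation and bounds the sharing number. Section 3 constructs separators of exact size in arbitrary graphs, and Section 4 proves Theorem 1. Section 5 turns the algorithm into a cutting plane routine. Section 6 gives the hardness results.

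## 2 Basic definitions

All data are rational, logarithms are in base 2, $n\ge2$ and $1\le K\le n$. For $X\subseteq V$, $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$. A set *separates* $P$ from $P'$ if it meets every path from $P$ to $P'$, including paths with a single node. A smallest such set is found by one maximum flow computation. A *separation* is a partition $(A,S,B)$ of $V$, with empty parts allowed, such that no edge joins $A$ to $B$. A *measure* is a nonnegative function on nodes, extended additively to sets.

A *solution* is a set $S$ of at most $K$ nodes. Its value $\operatorname{val}(S)$ is the weight that it disconnects, and $\mathrm{OPT}$ is the largest value of a solution. With weights added, the path model of [11] is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i<j}w_{ij}y_{ij}\\
\text{subject to}\quad&\sum_{v\in V}x_v\le K,\\
&\sum_{v\in V(P)}x_v\ge y_{ij}\quad\text{for all } i<j \text{ and all } i\text{–}j \text{ paths } P,\\
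&x,\ y\ \text{binary}.
\end{aligned}\tag{1}
$$

Theorem 1 cannot be proved by comparison with the relaxations of [11].

**Example 1** Let $G$ be a cycle with $n\ge5$ nodes, with unit weights and $K=1$. Put $x_v=1/n$ and $y_{ij}=(\operatorname{dist}(i,j)+1)/n$. This point satisfies the path inequalities, and no clique, 4-cycle or neighborhood inequality applies. With $\operatorname{diag}(x)$ as the matrix of products, it is also feasible for the reformulation-linearization and semidefinite relaxations of [11]. Its value is at least $n^2/8$, whereas $\mathrm{OPT}=n-1$.

**Proposition 3** *Let $h\ge3$.*

*(a) If $G$ has no induced $K_{1,h}$, then $\lambda(G,K)\le h-1$.*

*(b) If $G$ has no subdivision of $K_h$ and $K\ge h-1$, then $\lambda(G,K)\le2^{O(h^2)}$.*

*Proof.* In case (a), each node of $Z$ has neighbors in at most $h-1$ components of $G-Z$. For (b), see Appendix A. □

When $K<h-1$, all solutions can be enumerated. Hence Corollary 2 follows from Theorem 1 and Proposition 3.

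## 3 Exact separators

In this section $G$ is arbitrary. Throughout the paper we put
$$\ell=\lfloor\log K\rfloor+2 .$$

A *path system* is a list of paths of $G$, each with a direction and a nonnegative value, such that every node lies on paths of total value at most 1. Paths with a single node are allowed. The *measure* $\mu$ of the system assigns to $v$ the total value of the paths starting at $v$. The system *escapes* a set $B$ if, for every $v$, the paths that start at $v$ and end in $B$ have total value at most $\mu(v)/4$.

Suppose that two path systems escape opposite sides of an unknown separation. We show that discarding measure $O(K\ell)$ leaves two sets that can be completely separated within the budget.

**Theorem 4** *Given $K$ and two path systems with measures $\mu_1,\mu_2$, one can compute in polynomial time sets $T_1,T_2\subseteq V$ with the following property. Suppose that there is a separation $(A,S,B)$ with $|S|\le K$ such that the first system escapes $B$ and the second escapes $A$. Then*
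$$\mu_1(V\setminus T_1)+\mu_2(V\setminus T_2)\le230K\ell,$$
*and some set of at most $K$ nodes separates $T_1$ from $T_2$.*

### 3.1 Flooding

Fix one path system, with measure $\mu$, and put $\varepsilon=1/\ell$. A pair $(Y,C)$ of disjoint node sets is *tight for* $L\subseteq V$ if $N(Y)\subseteq C$, $|C|\le K$, the system escapes $Y\cap L$, and
$$|C\cap U|\le|N(U)\cap Y|\qquad\text{for all }U\subseteq L.\tag{2}$$
A pair that is tight for $L$ is tight for every subset of $L$.

In the application, $C$ is an unknown minimum separator and $Y$ is one of its sides. We want to shrink $L$ until it has no measure in $Y$, while losing little measure overall.

Let $L^\circ$ consist of the nodes $v\in L$ for which the paths that start at $v$ and meet $N(L)$ have total value at most $\mu(v)/4$. All paths meeting $N(L)$ have total value at most $|N(L)|$, so
$$\mu(L\setminus L^\circ)\le4|N(L)|.\tag{3}$$

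If $(Y,C)$ is tight for $L$, then
$$\mu\big((Y\cup C)\cap L^\circ\big)\le2|C\cap L|.\tag{4}$$
Indeed, for $v\in Y\cap L^\circ$, paths of total value at least $\mu(v)/2$ start at $v$, stay in $L$ and end outside $Y$. They must meet $C\cap L$. For $v\in C\cap L^\circ$, every path starting at $v$ meets $C\cap L$. Summing over $v$ gives (4).

**Lemma 5** *Given $L$, one can compute in polynomial time a set $L'\subseteq L$ such that*
$$(1-\varepsilon)|N(L')|+\frac\varepsilon4\,\mu(L^\circ\setminus L')\le|N(L)|\tag{5}$$
*and $|C\cap L'|\le|C\cap L|/2$ for every pair $(Y,C)$ that is tight for $L$.*

*Proof.* Build a network with a source $s$, a sink $t$, and two copies $v^-,v^+$ of each $v\in L\cup N(L)$. Its arcs are:

- a *node arc* $v^-\to v^+$ of capacity 1, for $v\in L\cup N(L)$;
- an uncapacitated arc $s\to v^-$, for $v\in N(L)$;
- an uncapacitated arc $u^+\to v^-$, for $uv\in E$ with $u\in L\cup N(L)$ and $v\in L$;
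- an arc $v^-\to t$ of capacity $\varepsilon\mu(v)/4$, for $v\in L^\circ$.

Write $f_v$ for the flow on the node arc of $v$. Among all maximum flows, choose one that minimizes the *overflow*
$$\sum_v\max\{0,\ f_v-(1-\varepsilon)\}.$$
This is a linear program. Cancelling cycles does not increase the overflow, so we may assume that the flow decomposes into $s$–$t$ paths.

For $\tau\in\{1-\varepsilon,1\}$, let $W_\tau$ be the set of network nodes from which $t$ can be reached by steps of two kinds:

- backward along an arc with positive flow;
- forward along an unsaturated arc, where the node arc of $v$ may be used only if $f_v<\tau$.

Put $L_\tau=\{v\in L:v^-\in W_\tau\}$ and $L'=L_{1-\varepsilon}$. Note that $L'\subseteq L_1$.

No arc with positive flow leaves $W_\tau$. Since the flow is maximum, $s\notin W_\tau$, and hence $v^-\notin W_\tau$ for $v\in N(L)$. If $u\in N(L_\tau)$, then $u^+\in W_\tau$ and $u^-\notin W_\tau$. So the node arc of $u$ enters $W_\tau$, and $f_u\ge\tau$. For $v\in L^\circ\setminus L_\tau$, the arc $v^-\to t$ enters $W_\tau$ and is saturated. The flow entering $W_\tau$ equals the flow value, which is at most $|N(L)|$. Taking $\tau=1-\varepsilon$ gives (5).

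Next we claim that
$$f_v\le1-\varepsilon\qquad\text{for all }v\in L'.\tag{6}$$
Suppose that this fails for $v$. Remove a small amount of flow from a flow-carrying path $v^-,v^+,\dots,t$, and send the same amount along a route that witnesses $v^-\in W_{1-\varepsilon}$. The flow remains feasible and maximum. It decreases on the node arc of $v$, and the only node arcs on which it increases carry less than $1-\varepsilon$. The overflow decreases, a contradiction.

Now let $(Y,C)$ be tight for $L$. The node arcs of $N(L_1)\cap Y$ are saturated and enter $W_1$, and each flow path enters $W_1$ exactly once. The flow paths using these arcs therefore have total value $|N(L_1)\cap Y|$, which is at least $|C\cap L_1|$ by (2).

After entering $W_1$, such a path visits only copies of nodes of $L_1$ until it reaches $t$. Since $N(Y)\subseteq C$, it either uses the node arc of a node of $C\cap L_1$, or reaches $t$ from a node of $(Y\cup C)\cap L^\circ$. By (4),
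$$|C\cap L_1|\le\sum_{v\in C\cap L_1}f_v+\frac\varepsilon2|C\cap L|.$$
Together with (6), this gives
$$\varepsilon|C\cap L'|\le\sum_{v\in C\cap L_1}(1-f_v)\le\frac\varepsilon2|C\cap L|.\qquad\square$$

**Lemma 6** *Given $L_0\subseteq V$, one can compute in polynomial time a set $T\subseteq L_0$ such that $\mu(L_0\setminus T)\le28\ell\,|N(L_0)|$, and $T\cap Y=\emptyset$ for every pair $(Y,C)$ that is tight for $L_0$.*

*Proof.* Apply Lemma 5 successively $r=\ell-1$ times, and denote the resulting sets by $L_0\supseteq L_1\supseteq\dots\supseteq L_r$. Put $T=\{v\in L_r^\circ:\mu(v)>0\}$. For a tight pair, $|C\cap L_r|\le K/2^r<1$. Thus $C\cap L_r=\emptyset$, and (4) gives $T\cap Y=\emptyset$.

Let $\kappa_i=|N(L_i)|$. By (5), $\kappa_i\le(1-1/\ell)^{-(\ell-1)}\kappa_0\le3\kappa_0$. Summing (5) over the rounds gives
$$\frac\varepsilon4\sum_{i<r}\mu(L_i^\circ\setminus L_{i+1})\le\kappa_0+\varepsilon\sum_{i=1}^r\kappa_i\le4\kappa_0 .$$
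By (3), $\sum_{i\le r}\mu(L_i\setminus L_i^\circ)\le12\ell\kappa_0$. The sets in these two sums contain every node of $L_0\setminus T$ that has positive measure. Hence $\mu(L_0\setminus T)\le16\ell\kappa_0+12\ell\kappa_0$. □

### 3.2 Combining the two sides

*Proof of Theorem 4.* First compute a separation $(A',S',B')$ that minimizes
$$|S'|+\mu_1(V\setminus A')+\mu_2(V\setminus B').\tag{7}$$
This is a minimum cut problem. For each $v$, use arcs $s\to v^+$, $v^-\to v^+$ and $v^-\to t$, of capacities $\mu_1(v)$, $1$ and $\mu_2(v)$. Add an uncapacitated arc $u^+\to v^-$ whenever $u=v$ or $uv\in E$. A node belongs to $A'$, $S'$ or $B'$ according as two, one or none of its copies lie on the source side.

Apply Lemma 6 to $A'$ and the first system to obtain $T_1$. Apply it to $B'$ and the second system to obtain $T_2$.

Suppose that $(A,S,B)$ is as in the statement. At least three quarters of the value of the paths of the first system that start in $B\cup S$ lies on paths meeting $S$. Thus $\mu_1(V\setminus A)\le4K/3$, and likewise $\mu_2(V\setminus B)\le4K/3$. The minimum of (7) is therefore at most $4K$. Since $N(A')$ and $N(B')$ lie in $S'$, the total measure lost is at most $4K+2\cdot28\ell\cdot4K\le230K\ell$.

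It remains to separate $T_1$ from $T_2$. Put $P_1=A'\setminus B$ and $P_2=B'\setminus A$. The set $S$ separates $P_1$ from $P_2$. Let $C$ be a smallest set that does so; then $|C|\le K$. Choose a separation $(Y_1,C,Y_2)$ with $P_1\subseteq Y_1\cup C$ and $P_2\subseteq Y_2\cup C$.

We claim that $(Y_2,C)$ is tight for $A'$ with respect to the first system. Since $Y_2\cap A'\subseteq B$, the system escapes $Y_2\cap A'$. To verify (2), take $U\subseteq A'$ and put
$$C'=(C\setminus U)\cup(N(U)\cap Y_2),\qquad Y'=Y_2\setminus(U\cup N(U)).$$
Then $N(Y')\subseteq C'$ and $P_1\cap Y'=\emptyset$. Also $P_2\subseteq Y'\cup C'$, because $P_2\cap U=\emptyset$. Hence $C'$ separates $P_1$ from $P_2$. This gives $|C'|\ge|C|$, which is (2).

Lemma 6 now yields $T_1\cap Y_2=\emptyset$. By symmetry $T_2\cap Y_1=\emptyset$. Therefore $C$ separates $T_1$ from $T_2$. □

### 3.3 Well-linked sets

Let $\pi$ be a measure on the node set $Q$ of a graph. A *routing* of $\pi$ sends $\pi(i)\pi(j)/\pi(Q)$ units along paths from $i$ to $j$, for all $i,j\in Q$, including $i=j$. It is empty if $\pi(Q)=0$. It has *congestion* $\gamma$ if every node lies on paths of total value at most $\gamma$. If such a routing exists, one with polynomially many paths can be found by linear programming. We call $\pi$ *well-linked* if it has a routing of congestion 1.

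**Corollary 7** *Let $\pi_1,\pi_2$ be well-linked measures in an arbitrary graph, each of total mass at least $500K\ell$. In polynomial time one can find a separation $(A,S,B)$ with $|S|\le K$, $\pi_1(A)>\pi_1(V)/2$ and $\pi_2(B)>\pi_2(V)/2$, or determine that none exists.*

*Proof.* The two routings are path systems with measures $\pi_1$ and $\pi_2$. Suppose that the separation exists. The first routing sends at least $\pi_1(B)/2$ from $B$ to $A$, so $\pi_1(B)\le2K$ and this routing escapes $B$. Likewise the second escapes $A$.

Apply Theorem 4, and extend a smallest set separating $T_1$ from $T_2$ to a separation. The separator has at most $K$ nodes, and each side misses at most $230K\ell+K$ of its measure, which is less than half. So if the computed separation fails the requirements, none exists. □

## 4 The approximation algorithm

We assume that the algorithm knows a number $W>0$ with $W\le\mathrm{OPT}\le2W$, and a number $\lambda$ between $\lambda(G,K)$ and $2\lambda(G,K)$. These assumptions are removed at the end of the section.

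For the analysis, fix an optimal solution $S^*$. Put each component of $G-S^*$, and each node of $S^*$, into a set $X$ independently with probability $1/2$. Then $S^*$ separates $X$ from $V\setminus X$. Call a pair *split* if exactly one of its ends is in $X$. Fix an outcome in which the split pairs weigh at least $\mathrm{OPT}/2$. The algorithm knows neither $S^*$ nor $X$.

There are three stages. The first finds a set of pairs of which a noticeable fraction is split. The second finds a subset that is almost entirely split, with a known orientation. The third applies Theorem 4. All three use the same clustering.

### 4.1 Clusters

We use the approximate max-flow min-cut theorems for product demands.

**Proposition 8** (Leighton and Rao [19]; see also [14] for node capacities) *There is an absolute constant $c$ such that the following can be done in polynomial time for a graph with at most $n$ nodes and a measure $\pi$.*

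*(a) Given $\gamma>0$, find either a routing of $\pi$ with congestion $\gamma$, or a separation $(A,S,B)$ with*
$$|S|<\frac{c\log n}{\gamma}\min\{\pi(A\cup S),\pi(B\cup S)\}.$$

*(b) Given edge weights and $\varphi>0$, either certify that every bipartition $(U,U')$ is crossed by weight at least $\varphi\min\{\pi(U),\pi(U')\}$, or find one crossed by weight less than $c\varphi\log n\cdot\min\{\pi(U),\pi(U')\}$.*

Our single-node paths affect only the constant in (a). They add at most $\pi(v)$ to the load of $v$, and if $\pi(v)>\gamma/2$ one can take $A=\emptyset$ and $S=\{v\}$.

Fix an integer $\beta=O(\log^2n)$ with $\beta\ge c\log n\,(\log n+1)$, and put
$$\Lambda=4\lambda\beta,\qquad R=\lceil\log 4n\rceil,\qquad\theta=\frac1{16\beta},\qquad\eta=\frac1{400000\,\ell\Lambda},\qquad\xi=\frac{\theta^3\eta^2}{256\Lambda^2}.$$

**Lemma 9** *Let $D$ be a set of pairs, let $0<u\le w(D)$, and let $\pi(v)$ be the weight of the pairs of $D$ that contain $v$. In polynomial time one can partition $V$ into* clusters*, each declared* cheap *or* expensive*, so that the following hold.*

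*(a) There are at most $w(D)/u$ expensive clusters. Each expensive cluster $Q$ comes with a routing of $\pi$ in $G[Q]$ of congestion $\Lambda u/K$.*

*(b) Let $D^{\rm ch}$ consist of the pairs of $D$ that join two different clusters, at least one of them cheap. A solution of value at least $u\,w(D^{\rm ch})/(3w(D))$ is found.*

*(c) Call $Q$* positive *if $\pi(Q\cap X)\ge\pi(Q\setminus X)$, and* negative *otherwise. Call a node* stray *if it lies in a positive cluster but not in $X$, or in a negative cluster and in $X$. The pairs of $D$ with a stray end weigh at most $\Lambda u$.*

*Proof.* Put $\gamma=\Lambda u/K$ and start with $Z=\emptyset$. Apply Proposition 8(a) to each component of $G-Z$. Whenever it returns a separation $(A,S,B)$, add $S$ to $Z$ and continue with the new components. The set $S$ is nonempty because the component is connected, so the process ends.

At each step assume $|A|\le|B|$, and charge $\pi(v)\,c\log n/\gamma$ to each $v\in A\cup S$. This pays for $S$. A node is charged at most $\log n+1$ times, and $\pi(V)=2w(D)$. Therefore
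$$|Z|\le\frac{\beta\pi(V)}\gamma=\frac{Kw(D)}{2\lambda u}.$$

The clusters are the components of $G-Z$ and the single nodes of $Z$. The *fence* of a component $Q$ is $N(Q)$, and the fence of $z\in Z$ is $\{z\}$. A cluster is cheap if its fence has at most $K$ nodes. When equal fences of cheap clusters are counted once, the total size of the fences is at most $(\lambda+1)|Z|\le Kw(D)/u$. This proves (a).

Pack the distinct fences of cheap clusters greedily into groups of total size at most $K$. At most $2w(D)/u+1\le3w(D)/u$ groups are needed. The union of each group is a solution, and every pair of $D^{\rm ch}$ is disconnected by one of these solutions. The best of them satisfies (b).

In a component $Q$, the paths of the routing between $Q\cap X$ and $Q\setminus X$ have total value
$$\frac{2\pi(Q\cap X)\,\pi(Q\setminus X)}{\pi(Q)}\ge\min\{\pi(Q\cap X),\pi(Q\setminus X)\}.$$
They all meet $S^*\cap Q$, so the stray nodes of $Q$ have measure at most $\gamma|S^*\cap Q|$. Single-node clusters and clusters of measure zero contribute nothing. Summing over the clusters gives (c). □

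We repeatedly use the following observation. A pair without a stray end is split if and only if it joins clusters of opposite signs.

### 4.2 Localization

**Lemma 10** *In polynomial time one can find either a solution of value at least $W/(300R\Lambda)$, or a list of sets of pairs, one of which has weight at least $W/(300R\Lambda)$ and has at least a fraction $\theta$ of its weight split.*

*Proof.* Put $u=W/(12R\Lambda)$. Start with $D$ equal to the set of all pairs, and repeat the following round while $w(D)>W/4$.

Apply Lemma 9 to $D$ and $u$. If $w(D^{\rm ch})>w(D)/8$, stop with a solution of value at least $u/24$. Otherwise, call an expensive cluster *heavy* if $\pi(Q)\ge u/8$. By Lemma 9(a), the pairs with an end in an expensive cluster that is not heavy weigh at most $w(D)/8$. For each heavy cluster $Q$, add to the list the set $D_Q$ of pairs of $D$ with an end in $Q$.

Form a graph whose nodes are the heavy clusters, with measure $\pi$. The weight between two clusters is the weight of the pairs of $D$ that join them. Split this graph recursively by Proposition 8(b), with $\varphi=1/(8\beta)$, and call the final parts *groups*. Charging each cut to the side with fewer clusters shows that the weight between different groups is at most $\beta\varphi\,\pi(V)=w(D)/4$.

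A pair is *settled* if its ends lie in one cluster or in two clusters of one group. Remove the settled pairs from $D$. The three estimates above show that $w(D)$ is at least halved. This ends the round.

Deleting the best single node shows that the initial weight is at most $n\cdot\mathrm{OPT}/2\le nW$. There are therefore at most $R$ rounds.

Suppose that no round stops with a solution. Then split pairs of weight at least $W/4$ are settled in total. Consider a round in which the settled split pairs weigh at least $W/(4R)=3\Lambda u$.

Let $p$ be the weight of the pairs settled in this round that join clusters of opposite signs. By Lemma 9(c), $p\ge2\Lambda u$, and the split pairs among them weigh at least $p-\Lambda u\ge p/2$.

In each group, select the clusters of the sign that has smaller total measure. The certificates of Proposition 8(b) show that the selected clusters have total measure at most $p/\varphi=8\beta p$. Each pair counted in $p$ has an end in a selected cluster. Hence, for some selected cluster $Q$, the split pairs of $D_Q$ weigh at least $\pi(Q)/(16\beta)\ge\theta\,w(D_Q)$. Finally, $w(D_Q)\ge\pi(Q)/2\ge u/16$. □

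### 4.3 Orientation

An *oriented* pair has a tail and a head. It is *wrong* if its tail is outside $X$ or its head is in $X$. A set of oriented pairs is *pure* if its wrong pairs make up at most a fraction $\eta$ of its weight.

**Lemma 11** *Let $w(D)>0$, and suppose that at least a fraction $\theta$ of the weight of $D$ is split. In polynomial time one can find either a solution of value at least $\xi\,w(D)$, or a list of oriented subsets of $D$, one of which is pure and has weight at least $\xi\,w(D)$.*

*Proof.* Write $\omega=w(D)$, and apply Lemma 9 with $u=\theta\eta\omega/(8\Lambda)$. If $w(D^{\rm ch})>\theta\omega/4$, we obtain a solution of value at least $\theta u/12\ge\xi\omega$.

Otherwise, for every two distinct expensive clusters $Q,Q'$, list the set $D(Q,Q')$ of the pairs that join them, oriented from $Q$ to $Q'$. There are at most $(\omega/u)^2$ such sets.

Consider the sets for which $Q$ is positive and $Q'$ is negative. The pairs with a stray end weigh at most $\theta\eta\omega/8$. So these sets have total weight at least
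$$\theta\omega-\theta\eta\omega/8-\theta\omega/4\ge\theta\omega/2 .$$
Each of their wrong pairs has a stray end. Those among them that are not pure therefore have total weight at most $\theta\omega/8$. It follows that one of the pure sets has weight at least $(\theta\omega/4)(u/\omega)^2=\xi\omega$. □

### 4.4 Meeting the budget

**Lemma 12** *Given a pure set $D$ with $w(D)>0$, one can find in polynomial time a solution of value at least $\eta\,w(D)$.*

*Proof.* Write $\omega=w(D)$, and apply Lemma 9 with
$$u=\frac{\omega}{4000\,\ell\Lambda}=100\,\eta\omega .$$
If $w(D^{\rm ch})\ge0.03\,\omega$, the solution of Lemma 9(b) suffices. Assume the contrary.

Write $\pi=\pi_1+\pi_2$, where $\pi_1$ counts tails and $\pi_2$ counts heads. Purity gives $\pi_1(V\setminus X)\le\eta\omega$ and $\pi_2(X)\le\eta\omega$. Call an expensive cluster *large* if $\pi(Q)\ge16\eta\omega$. A large cluster has *type* $k\in\{1,2\}$ if $\pi_k(Q)\ge\pi(Q)/4$. It may have both types.

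In each cluster $Q$ of type $k$, send $\pi_k(i)\pi_k(j)/\pi_k(Q)$ from $i$ to $j$ for all $i,j\in Q$, using the paths of Lemma 9(a) in the same proportions. These amounts are at most four times the original ones, so the congestion is at most $4\Lambda u/K$. Scale all values by $\sigma=K/(4\Lambda u)$. For $k=1,2$ we obtain a path system whose measure $\mu_k$ equals $\sigma\pi_k$ on the clusters of type $k$ and is zero elsewhere.

Put $A=X\setminus S^*$ and $B=V\setminus(X\cup S^*)$, so that $(A,S^*,B)$ is a separation. In a cluster of type 1,
$$\pi_1(Q\cap B)\le\eta\omega\le\pi_1(Q)/4 .$$
Hence the first system escapes $B$. Likewise the second escapes $A$. Compute $T_1,T_2$ by Theorem 4, and return a smallest set that separates them. It has at most $K$ nodes, and it disconnects every pair with tail in $T_1$ and head in $T_2$.

To bound its value, discard the following pairs:

- the wrong pairs and the pairs with a stray end, of weight at most $\eta\omega+\Lambda u\le0.01\,\omega$;
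- the pairs of $D^{\rm ch}$, of weight at most $0.03\,\omega$;
- the pairs with an end in an expensive cluster that is not large, of weight at most $16\eta\omega\cdot\omega/u=0.16\,\omega$.

The tail of a remaining pair lies in a large positive cluster $Q$. This cluster has type 1, since
$$\pi_1(Q)\ge\pi(Q\cap X)-\pi_2(X)\ge\pi(Q)/2-\eta\omega\ge\pi(Q)/4 .$$
Similarly, the head lies in a cluster of type 2. By Theorem 4, the remaining pairs with tail outside $T_1$ or head outside $T_2$ weigh at most $230K\ell/\sigma=0.23\,\omega$. The returned solution thus has value at least $\omega/2$. □

*Proof of Theorem 1.* Run the procedure of Lemma 10. Run that of Lemma 11 on every set it lists, and that of Lemma 12 on every set listed in turn. Discard outputs with more than $K$ nodes, and keep the best solution found. Its value is at least $\eta\xi W/(300R\Lambda)$. The approximation ratio is therefore
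$$O(R\Lambda^3\theta^{-3}\eta^{-3})=O(R\,\ell^3\beta^3\Lambda^6)=O(\lambda^6\log^{22}n).$$

It remains to find $W$ and $\lambda$. Let $w_0$ be the total weight, which we may assume to be positive. Then $2w_0/n\le\mathrm{OPT}\le w_0$ and $1\le\lambda(G,K)\le n$. So it suffices to try $O(\log n)$ values of each parameter, in geometric progression. Stopping the procedure of Lemma 10 after $R$ rounds keeps every trial polynomial. □

## 5 Valid inequalities

The sharing number does not depend on the weights. The method of Carr and Vempala [7] therefore turns the algorithm into a routine that either cuts off a fractional point of (1) or rounds it.

**Corollary 13** *Fix one of the classes of Corollary 2, and let $\rho=O(\log^{22}n)$ be its approximation ratio. Given $G$ in the class, $K$ and a vector $y^*\ge0$, one can find in polynomial time one of the following:*

*(a) an inequality that is valid for all feasible points of (1) and is violated by $y^*$;*

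*(b) a probability distribution on sets of at most $K$ nodes that disconnects each pair $\{i,j\}$ with probability at least $y^*_{ij}/(2\rho)$.*

*Proof.* Let $y(S)$ be the incidence vector of the pairs disconnected by $S$. Apply the ellipsoid method to the following system in the variables $w$:
$$w\ge0,\qquad w\cdot y^*\ge2\rho,\qquad w\cdot y(S)\le1\quad\text{for all solutions }S.$$
When a trial point $w$ satisfies the first two conditions, run the approximation algorithm with weights $w$. If the solution found has value greater than 1, it supplies a violated constraint. Otherwise $w\cdot y\le\rho$ is valid for (1) and is violated by $y^*$, which gives (a).

If (a) never occurs, the method produces polynomially many solutions whose constraints already make the system infeasible. By linear programming duality, there are multipliers $p_S\ge0$ on these solutions with $\sum p_S<2\rho$ and $\sum p_S\,y(S)\ge y^*$. Choose $S$ with probability $p_S/(2\rho)$, and the empty set with the remaining probability. □

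## 6 Limits of approximation

We use two theorems of Manurangsi about graphs with $m$ nodes.

- If the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, maximum balanced biclique has no polynomial-time $m^{1-\delta}$-approximation for any fixed $\delta>0$ [22].
- Under the Exponential Time Hypothesis, densest $k$-subgraph has no polynomial-time $m^{1/(\log\log m)^{c'}}$-approximation, for some constant $c'$ [21].

The reductions below are simple. The second is close to the constructions of Hermelin et al. [17].

**Proposition 14** *Consider the CNP with unit weights.*

*(a) If the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there is no polynomial-time $n^{1-\varepsilon}$-approximation for any fixed $0<\varepsilon<1$, even on split graphs.*

*(b) Under the Exponential Time Hypothesis, there is no polynomial-time polylogarithmic approximation on 2-degenerate graphs.*

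*Proof.* In both constructions, for every solution $S$, the graph $G-S$ consists of one main component and isolated nodes. Let $z(S)$ be the number of nodes of $G$ outside the main component. Then
$$z(S)(n-1)/2\le\operatorname{val}(S)\le z(S)(n-1).$$
A $\rho$-approximation for the CNP thus maximizes $z(S)$ within a factor $2\rho$.

(a) Let $H$ be a bipartite graph with sides $U,U'$ and $m$ nodes, where $m$ is large. Put $\delta=\varepsilon/4$ and $k=\lceil m^\delta\rceil$. Suppose that $H$ contains $K_{t,t}$ with $t\ge m^{1-\delta}$. Partition $U$ into as few blocks of size at most $\lceil4m^{2\delta}\rceil$ as possible. Some block contains at least $k$ nodes of the biclique, and we try every block with at least $k$ nodes.

Let $U_0$ consist of the block and one new node with no neighbors in $H$. Define $G$ on $U_0\cup U'$ by making $U_0$ a clique and joining each node of $U'$ to its non-neighbors in $U_0$. Put $K=|U_0|-k$. The main component is the one containing $U_0\setminus S$. Every undeleted node outside it is adjacent in $H$ to all of $U_0\setminus S$.

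For the right block, some solution has $z(S)\ge t$. An $n^{1-\varepsilon}$-approximation then finds a solution with $z(S)=\Omega(m^{3\delta})$. Since $K=O(m^{2\delta})$, this exhibits a $K_{k,k}$ in $H$. Returning a single edge when no such biclique is found gives an $m^{1-\delta}$-approximation for maximum balanced biclique.

(b) Let $(H,k)$ be an instance of densest $k$-subgraph with $m$ nodes, at least one edge, and $2\le k<m$. Start from the nodes of $H$, with no edges. Give every pair of them $k+1$ common neighbors of degree two, and give every pair that is an edge of $H$ another $m^4$. Put $K=k$. The resulting graph is 2-degenerate, and the undeleted nodes of $H$ always lie in one component.

If $S$ induces $e(S)$ edges of $H$, then $m^4e(S)\le z(S)\le m^4e(S)+m^3$. The better of $S\cap V(H)$ and a single edge, padded to $k$ nodes, is therefore a $4\rho$-approximation for densest $k$-subgraph. □

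Since $\lambda\le n$, the hypotheses of (a) rule out any ratio $\lambda^{1-\varepsilon}(\log n)^{O(1)}$. The polynomial dependence on $\lambda$ in Theorem 1 is then unavoidable, although its best exponent remains open. Under the hypothesis of (b), a linear number of edges cannot replace the assumptions of Corollary 2.

## Appendix

## A Graphs without a subdivided clique

Here we prove Proposition 3(b). By [6], there is an integer $d=O(h^2)$ such that every simple graph with $m$ nodes and no subdivision of $K_h$ has at most $dm$ edges. This bound applies to every simple topological minor of $G$. Fix $Z\subseteq V$.

We start with a known counting argument (see, e.g., [16]). Take any family of pairwise disjoint connected subsets of $V\setminus Z$, and build a graph $H$ on $Z$, initially without edges. Process the sets in turn. If a set has two neighbors in $Z$ that are not yet adjacent in $H$, join one such pair and call the set *used*.

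The final graph $H$ is a topological minor of $G$, so at most $d|Z|$ sets are used. The neighbors in $Z$ of an unused set form a clique of $H$, and so there are fewer than $h$ of them. Consequently,
$$\text{at most } d|Z| \text{ sets of the family have } h \text{ or more neighbors in } Z.\tag{8}$$

### A.1 Small neighborhoods

Apply the argument to the components of $G-Z$. The graph $H$ is $2d$-degenerate, so it has at most $4^d|Z|$ nonempty cliques. The components therefore have at most $(d+4^d)|Z|$ distinct nonempty neighborhoods.

A neighborhood with at most $h-1\le K$ nodes is listed only once in the definition of $\lambda$. These neighborhoods thus contribute at most $h(d+4^d)|Z|$.

### A.2 Large neighborhoods

Let $I$ be the sum of $|N(Q)|$ over all components $Q$ of $G-Z$ with $|N(Q)|\ge h$, and put $r=2hd$. For each such $Q$, take a rooted spanning tree of $G[Q]$. For every $z\in N(Q)$, attach a new leaf, called a *mark*, to one neighbor of $z$ in $Q$. There are $I$ marks in total.

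In each tree, repeatedly choose a lowest node whose remaining subtree contains more than $r$ marks, call it a *hub*, and cut off that subtree. Hubs are nodes of $G$, and there are at most $I/r$ of them. Deleting the hubs from the original trees leaves *pieces* with at most $r$ marks each.

If a piece has at least $h$ marks, its other nodes form a connected set with at least $h$ neighbors in $Z$. By (8), such pieces contain at most $rd|Z|$ marks altogether.

A piece with between $1$ and $h-1$ marks is not a whole tree, so it is adjacent to a hub. It therefore supplies a path of $G$ from that hub to a node of $Z$ represented by one of its marks. These paths are internally disjoint, and their interiors avoid $Z$ and the hubs. Their pairs of ends are distinct, because a tree contains at most one mark for each node of $Z$. They define a simple topological minor with at most $|Z|+I/r$ nodes. Hence there are at most $d(|Z|+I/r)$ such pieces.

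Adding the two counts gives
$$I\le rd|Z|+hd\,(|Z|+I/r)=d(r+h)|Z|+I/2 .$$
Thus $I\le2d(r+h)|Z|$, and
$$\lambda(G,K)\le h(d+4^d)+2d(r+h)=2^{O(h^2)}.\qquad\square$$
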